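# Fast EM-type implementations for mixed effects models by variance splitting and recentring

Claude

*Autonomous unpublished manuscript*

**Summary.** Meng and van Dyk (1998) accelerated the EM algorithm for the normal mixed effects model by rescaling the random effects, and derived the best power rescaling of a scalar effect. For any number of random effects, we obtain the augmented information of every smooth rescaling by a common matrix. At a non-degenerate interior maximum, all these schemes, and parameter expansion, have speed at most $9\gamma/2$, where $\gamma$ is the largest within-group ratio of random effect variance to residual variance. We then give an augmentation that escapes this bound. Its working parameters are reset at each iteration and its M-step is a constrained least squares problem. Its augmented information is exactly the sum of the observed and expected information divided by a working parameter $\rho\in(0,1)$. An overrelaxed version needs no tuning, is monotone, and is an explicitly damped average information algorithm. Suppose that the model holds, that the effective number of groups $\nu$ is large relative to the number of parameters, and that the iteration starts near the true value. Then, with high probability, the two algorithms contract towards a local maximum by factors close to $1-\rho/2$ and to 0 respectively. The bounds depend on the design and the variances only through $\nu$, and they cover singular covariance matrices.

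*Keywords*: Average information; Data augmentation; Parameter expansion; Random effects models; Rate of convergence; Variance components; Working parameter

## 1. Introduction

The EM algorithm (Dempster *et al.*, 1977) is a dependable way to fit mixed effects models, because its steps are simple and never lower the likelihood (Laird and Ware, 1982). Its speed, which is 1 minus its linear rate of convergence, is the smallest eigenvalue of $I_{\rm aug}^{-1}I_{\rm obs}$. The observed information $I_{\rm obs}$ is fixed by the problem, but the augmented information $I_{\rm aug}$ depends on what is declared to be missing.

Meng and van Dyk (1998) used this freedom by dividing a random effect by the $a$th power of its standard deviation. For a scalar effect they found that the relevant entry of $I_{\rm aug}$ is smallest at $a=2(1-D)/(2-D)$, where $D$ is a coefficient of determination. They also found that $a=1$ improves on the standard choice $a=0$ when $D<2/3$. For vector effects they referred to van Dyk (1995).

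Several advances followed. The parameter-expanded algorithm PX-EM (Liu *et al.*, 1998; van Dyk, 2000; Foulley and van Dyk, 2000) estimates the rescaling matrix in the M-step. Kelly (2014) and Tak *et al.* (2020) augmented heteroscedastic data to homoscedastic data, and Zhou *et al.* (2019) gave a minorization–maximization algorithm. As we shall see, each can still be arbitrarily slow, either for small variances or for unbalanced designs. The average information algorithm (Johnson and Thompson, 1995; Gilmour *et al.*, 1995) is usually much faster near the maximum, but it can fail from poor starting values, and so it is often combined with EM or PX-EM iterations (Knight, 2008; Meyer, 2008).

We take up Meng and van Dyk's problem of making $I_{\rm aug}$ small while keeping a regression M-step. Theorem 1 solves it over all smooth rescalings by a common matrix, at non-degenerate interior maxima, and shows that even the best rescaling has a speed that vanishes with the variance of the random effects. Theorem 2, our main result, gives an augmentation for which, on every data set,

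$$I_{\rm aug}=(I_{\rm obs}+F)/\rho ,$$

where $F$ is the expected Fisher information and $\rho$ may be any number in $(0,1)$. The coefficient of determination does not appear. Whenever $I_{\rm obs}$ is close to $F$, the speed is close to $\rho/2$, whereas no augmentation has speed above 1. Overrelaxation recovers the remaining factor without losing monotonicity. Theorem 3 turns this into a finite sample bound under the model, valid also on the boundary of the parameter space, for a large effective number of groups and a start near the true value.

Several ingredients are borrowed. Partial recentring of missing data is reviewed by Papaspiliopoulos *et al.* (2007). Tan (2017) combined location and scale working parameters, updated from the data at each iteration, in a state space model; her optimal scheme needs a numerical update of the variance. Moving variance between the noise and the missing data underlies the method of Kelly (2014). The average information matrix and its good local behaviour are well known. What we believe to be new is an augmentation whose expected log-likelihood is exactly quadratic in all the parameters, the guarantees that follow from it, and the bound that separates it from every rescaling.

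Section 2 describes the algorithms and Section 3 compares them in cases where the speeds are explicit. Section 4 states and proves the theorems, and Section 5 notes what remains open.

## 2. Rescaled and recentred implementations

### 2.1. The model and the rescaled implementations

For independent groups $i=1,\ldots,m$, let

$$y_i=X_i^{\rm T}\beta+Z_i^{\rm T}b_i+e_i,\qquad b_i\sim N_q(0,T),\quad e_i\sim N_{n_i}(0,\sigma^2R_i),$$

with $b_i$ independent of $e_i$ and $R_i>0$ known. Stack the responses into $y\in\mathbf R^n$ and the $X_i^{\rm T}$ into an $n\times p$ matrix $X$ of rank $p<n$. Inequalities between symmetric matrices refer to the semidefinite order. We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $\|z\|_M^2=z^{\rm T}Mz$.

The parameter $\zeta=(\sigma^2,T)$ lies in a vector space of dimension $d=1+q(q+1)/2$. For any element $h=(h_0,H)$ of this space put

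$$\Sigma_h={\rm diag}(h_0R_i+Z_i^{\rm T}HZ_i),$$

so that ${\rm var}(y)=\Sigma_\zeta$. We assume identifiability, meaning that $h\mapsto\Sigma_h$ is one to one. Let $\mathcal C=\{\zeta:\sigma^2\ge0,\ T\ge0\}$. The parameter space is $\Theta=\{\zeta\in\mathcal C:\Sigma_\zeta>0\}$.

For $\zeta\in\Theta$, let $\hat\beta(\zeta)$ be the generalized least squares estimate, and put

$$W=\Sigma_\zeta^{-1},\qquad P=W-WX(X^{\rm T}WX)^{-1}X^{\rm T}W,\qquad v=Py=W\{y-X\hat\beta(\zeta)\}.$$

Up to a constant, the profile log-likelihood is $l(\zeta)=-\frac12(\log\det\Sigma_\zeta+y^{\rm T}Py)$. The derivative of $P$ in direction $h$ is $-P\Sigma_hP$. Hence the gradient and negative Hessian of $l$ are

$$g(h)=\tfrac12\{v^{\rm T}\Sigma_hv-{\rm tr}(W\Sigma_h)\},\qquad I_{\rm obs}(h)=2A(h)-F(h),\tag{2.1}$$

where

$$A(h)=\tfrac12\|\Sigma_hv\|_P^2,\qquad F(h)=\tfrac12{\rm tr}(W\Sigma_hW\Sigma_h)$$

are the average and the expected information. We identify these forms with vectors and matrices in a fixed basis, and add a subscript $\zeta$ when needed. A point $\zeta^*\in\Theta$ satisfies the *first-order condition* if

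$$g_{\zeta^*}(\zeta'-\zeta^*)\le0\qquad\text{for all }\zeta'\in\mathcal C.\tag{2.2}$$

A *rescaling* takes $c_i=\Lambda(\zeta)^{-1}b_i$ as the missing data, where $\Lambda$ is a smooth function with invertible $q\times q$ values. The standard scheme has $\Lambda=I$. Meng and van Dyk's schemes use the Choleski decomposition of $T$, and their recommended one takes $\Lambda$ to be the lower triangular factor. PX-EM writes $b_i=\alpha c_i$ with $c_i\sim N(0,\Phi)$, maximizes over both $\alpha$ and $\Phi$, and returns $T=\alpha\Phi\alpha^{\rm T}$.

As in Meng and van Dyk (1998), we use the ECME form (Liu and Rubin, 1994). The expected augmented log-likelihood $Q$ is maximized over $\zeta$, and then $\beta$ is set to $\hat\beta(\zeta)$. The gradient of $Q$ at the current point is $g$. Near an interior stationary point $\zeta^*$, the implicit function theorem therefore gives the update

$$\zeta\mapsto\zeta+I_{\rm aug}^{-1}g_\zeta+o(\|\zeta-\zeta^*\|),$$

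where $I_{\rm aug}$ is the negative Hessian of $Q$ in $\zeta$. The speed is thus

$$s=\min_{h\ne0}\ I_{\rm obs}(h)/I_{\rm aug}(h).$$

### 2.2. A recentred implementation

Take as working parameters an $n\times n$ matrix $\Omega>0$ and a vector $w\in\mathbf R^n$. For every $\zeta$ with $\Sigma_\zeta\ge\Omega$, put $L=(\Sigma_\zeta-\Omega)^{1/2}$ and split the variance of $y$ by writing

$$y=X\beta+Lc+\xi,\qquad c\sim N(0,I),\quad\xi\sim N(0,\Omega),$$

with $c$ and $\xi$ independent. The missing data are the recentred effects $\tilde c=c-Lw$. The augmented model is

$$\tilde c\sim N(-Lw,I),\qquad y\mid\tilde c\sim N\{X\beta+(\Sigma_\zeta-\Omega)w+L\tilde c,\ \Omega\}.\tag{2.3}$$

For every fixed $(\Omega,w)$ the marginal distribution of $y$ is the correct one. Given the current $\zeta^{(t)}$ and $\beta^{(t)}=\hat\beta(\zeta^{(t)})$, we choose

$$\Omega=\rho\,\Sigma_{\zeta^{(t)}},\qquad w=v_{\zeta^{(t)}},\tag{2.4}$$

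and hold both fixed during the iteration.

With this choice the conditional distribution of $\tilde c$ is $N(0,\rho I)$. Its zero mean removes from $Q$ the terms that are linear in $L$. Its spherical variance makes the remaining terms depend on $L$ only through $L^2$, which is affine in $\zeta$. Theorem 2 shows that the resulting ECME iteration is the following, with $g$ and $A$ evaluated at $\zeta^{(t)}$.

*Algorithm 1.* Fix $\rho\in(0,1)$. Choose $h$ to maximize $g(h)-A(h)/\rho$, subject to $\zeta^{(t)}+h\in\mathcal C$ and $\Sigma_{\zeta^{(t)}+h}\ge\rho\Sigma_{\zeta^{(t)}}$. Set $\zeta^{(t+1)}=\zeta^{(t)}+h$.

This is a least squares problem with an extra linear term. Indeed, $v^{\rm T}\Sigma_hv=y^{\rm T}P\Sigma_hv$, so for $\tau>0$

$$g(h)-\frac{A(h)}{2\tau}=-\frac1{4\tau}\|\tau y-\Sigma_hv\|_P^2-\frac12{\rm tr}(W\Sigma_h)+\frac\tau4y^{\rm T}Py.\tag{2.5}$$

The covariates are the columns of $X$ and the $d$ vectors $\Sigma_hv$, for $h$ in a basis. When $A>0$ and no constraint is active, the update is $h=(\rho/2)A^{-1}g$.

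### 2.3. Variations

Because $Q$ is quadratic, doubling the unconstrained step does not lower it. We can also let the step determine $\rho$. This gives the version that we recommend.

*Algorithm 2.* Choose $\hat h$ to maximize $g(h)-A(h)/2$, subject to $\zeta^{(t)}+h\in\mathcal C$. Let $\lambda$ be the largest eigenvalue of $-W\Sigma_{\hat h}$, or 0 if that eigenvalue is negative. Set

$$\rho_t=1/(1+\lambda),\qquad\zeta^{(t+1)}=\zeta^{(t)}+\rho_t\hat h.$$

Here $\hat h$ is the average information step, constrained to $\mathcal C$. Since $\Sigma_{\zeta^{(t)}+\hat h}\ge0$, we have $\lambda\le1$, so the step length always lies in $[\frac12,1]$. No line search is needed. Monotone overrelaxation of EM was studied by Yu (2012), and the form of $\rho_t$ resembles the damped Newton step of Nesterov and Nemirovskii (1994).

The matrices $W$ and $\Sigma_h$ are block diagonal, so $g$, $A$ and $\lambda$ are accumulated group by group. Finding $\hat h$ takes one linear solve if the constraint is inactive, and it is explicit for $q=1$. If the constraint $T\ge0$ is active and $q\ge2$, it requires a convex quadratic problem in $d$ variables over a semidefinite cone. We have no closed form for that problem, but its size does not depend on $m$.

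Theorems 2 and 3 use only that $h\mapsto\Sigma_h$ is linear and one to one, and that $\Sigma_\zeta\ge0$ on the closed convex cone $\mathcal C$. They therefore cover crossed random effects. They also cover restricted maximum likelihood when applied to a full set of error contrasts, provided that the contrasts identify $\zeta$.

## 3. Exact comparisons in special cases

### 3.1. A balanced variance component model

Consider the first simulation model of Meng and van Dyk (1998), which has a common mean, a random intercept and two observations per group. Let $D=2T^*/(\sigma^{2*}+2T^*)$ at an interior maximum. The likelihood separates into between-group and within-group sums of squares, so $I_{\rm obs}=F$ there. For relative changes $x$ in $T$ and $z$ in $\sigma^2$,

$$I_{\rm obs}=\tfrac m2[\{Dx+(1-D)z\}^2+z^2].$$

Theorem 1 gives $I_{\rm aug}=\frac m2(D^2x^2/s_0+2z^2)$. Here $s_0$ equals $D^2$ for $a=0$, $2D(1-D)$ for $a=1$, and $D(2-D)$ for the best rescaling. The speed is the smaller root of

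$$s^2-[s_0+\tfrac12\{1+(1-D)^2\}]s+\tfrac12s_0=0.$$

Table 1 compares these speeds with those given by Theorem 2.

**Table 1.** Speeds for any data set with the given $D$ (speed 1 is quadratic convergence here)

| Implementation | $D=0.01$ | $D=0.1$ | $D=2/3$ | $D=0.99$ |
|---|---|---|---|---|
| Standard, $a=0$ | 0.00005 | 0.0055 | 0.333 | 0.500 |
| Alternative, $a=1$ | 0.0099 | 0.0905 | 0.333 | 0.020 |
| Best rescaling, PX-EM | 0.00995 | 0.0950 | 0.444 | 0.500 |
| Algorithm 1, $\rho=0.9$ | 0.45 | 0.45 | 0.45 | 0.45 |
| Algorithm 2 | 1 | 1 | 1 | 1 |

### 3.2. Unbalanced designs

To compare with the methods that are not rescalings, take $q=1$ with $\beta$ and $\sigma^2$ known. The data reduce to independent $y_i\sim N(0,T+V_i)$ with known $V_i$. At an interior maximum put

$$w_i=(T^*+V_i)^{-1},\qquad\mu=I_{\rm obs}/F,\qquad\nu=\sum_iw_i^2\Big/\max_iw_i^2 .$$

Then $F=\frac12\sum w_i^2$, and stationarity says that $\sum w_i^2y_i^2=\sum w_i$.

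The augmented data of Kelly (2014) and Tak *et al.* (2020) have common variance $T+\min V_i$. Thus $I_{\rm aug}=\frac m2\max w_i^2$ and the speed is $\mu\nu/m$. This is small when precise groups form a small fraction of the sample, however numerous they are.

The minorizing function of Zhou *et al.* (2019) has curvature $\sum w_i/T^*$, whereas $I_{\rm obs}\le\sum w_i^3y_i^2\le\max w_i\sum w_i$. Its speed is therefore at most $T^*\max w_i$, which vanishes with $T^*$.

In the same problem, algorithm 1 has speed $\rho\mu/(1+\mu)$ and algorithm 2 has rate $|1-\mu|/(1+\mu)$. Neither depends on $\nu/m$ or $T^*$ except through $\mu$.

## 4. Theoretical derivations

### 4.1. The limit of rescaling

Let $\zeta^*$ be a stationary point of $l$ with $\sigma^{2*}>0$, $T^*>0$ and $I_{\rm obs}>0$. Put $G_i=Z_iR_i^{-1}Z_i^{\rm T}/\sigma^{2*}$ and $S_i=E(b_ib_i^{\rm T}\mid y)$, evaluated at $\zeta^*$ and $\hat\beta(\zeta^*)$. For $h=(h_0,H)$ and a $q\times q$ matrix $M$, define

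$$J(h,M)=\frac{nh_0^2}{2\sigma^{4*}}+\frac m2{\rm tr}[\{T^{*-1}(H-MT^*-T^*M^{\rm T})\}^2]+\sum_i{\rm tr}(M^{\rm T}G_iMS_i).$$

Also let

$$\Gamma_i=T^{*1/2}G_iT^{*1/2},\qquad\gamma=\max_i\|\Gamma_i\|,\qquad B_i=\Gamma_i(I+\Gamma_i)^{-1}.$$

Let $\omega$ be the smallest eigenvalue of $m^{-1}\sum B_i$, and let $x$ be a corresponding unit eigenvector.

**Theorem 1.** At such a point $\zeta^*$ the following statements hold.

(a) A rescaling $\Lambda$ has $I_{\rm aug}(h)=J(h,M_h)$, where $M_h=(\partial_h\Lambda)\Lambda^{-1}$ at $\zeta^*$ and $\partial_h$ is the derivative in direction $h$.

(b) The form $J_{\rm opt}(h)=\min_MJ(h,M)$ is the smallest augmented information among rescalings. It is attained by one of them, and PX-EM has the same rate matrix as that one.

(c) Every rescaling, and PX-EM, has speed

$$s\le\tfrac92(1+\gamma)\max_ix^{\rm T}B_ix\le\tfrac92\gamma.$$

*Proof.* (a) Multiplying the missing data by a constant invertible matrix changes $Q$ only by a constant, so assume that $\Lambda(\zeta^*)=I$. With $r_i=y_i-X_i^{\rm T}\hat\beta(\zeta^*)$, the expanded model of PX-EM has

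$$Q_{\rm X}(\sigma^2,\alpha,\Phi)=-\frac n2\log\sigma^2-\frac1{2\sigma^2}\sum_iE\big(\|r_i-Z_i^{\rm T}\alpha b_i\|^2_{R_i^{-1}}\mid y\big)-\frac m2\log\det\Phi-\frac12\sum_i{\rm tr}(\Phi^{-1}S_i).$$

The rescaling has $Q(\zeta)=Q_{\rm X}(\sigma^2,\Lambda,\Lambda^{-1}T\Lambda^{-\rm T})$.

At $(\sigma^{2*},I,T^*)$ the gradient of $Q_{\rm X}$ equals that of the observed log-likelihood, which is 0. In particular $\sum S_i=mT^*$. Because the gradient vanishes, $I_{\rm aug}(h)$ is the negative Hessian of $Q_{\rm X}$ evaluated on the tangent vector

$$(h_0,\ M_h,\ H-M_hT^*-T^*M_h^{\rm T}).$$

This Hessian is block diagonal. The parameter $\Phi$ appears in separate terms, and the mixed derivative in $\sigma^2$ and $\alpha$ is a multiple of the derivative in $\alpha$, which is 0. The three diagonal blocks give the three terms of $J$.

(b) Identifiability gives $\sum G_i>0$, and each $S_i>0$. Hence $J$ is positive definite in $(h,M)$, and its minimizer $M(h)$ is linear in $h$. The rescaling $\Lambda(\zeta)=I+M(\zeta-\zeta^*)$, defined near $\zeta^*$, attains $J_{\rm opt}$.

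In the co-ordinates $(\zeta,\alpha)$, the gradient of $Q_{\rm X}$ at the current point is $(g_\zeta,0)$. To first order, PX-EM therefore moves by $J^{-1}(g_\zeta,0)$. By the Schur complement formula, the $\zeta$-component of this move is $J_{\rm opt}^{-1}g_\zeta$.

(c) Change the basis of the random effects so that $T^*=I$. Then $G_i=\Gamma_i$ and $Z_iW_iZ_i^{\rm T}=B_i$, where $W_i$ is the $i$th block of $W$. Given $y$, the effect $b_i$ has mean $u_i=Z_iv_i$ and variance $(I+\Gamma_i)^{-1}$. Stationarity in $T$ gives $\sum u_iu_i^{\rm T}=\sum B_i$.

Take $h=(0,xx^{\rm T})$. Since $P\le W$,

$$I_{\rm obs}(h)\le2A(h)\le\sum_i(x^{\rm T}u_i)^2\,x^{\rm T}B_ix\le m\omega\max_ix^{\rm T}B_ix.$$

On the other hand, $S_i\ge I/(1+\gamma)$ and $\sum\Gamma_i\ge\sum B_i\ge m\omega I$. Put $\kappa=\omega/(1+\gamma)$ and $\eta=x^{\rm T}Mx$. For every $M$,

$$J(h,M)\ge\frac m2(1-2\eta)^2+m\kappa\eta^2\ge\frac{m\kappa}{2(2+\kappa)}\ge\frac{2m\kappa}9,$$

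because $\kappa\le\gamma/(1+\gamma)^2\le\frac14$. Dividing gives the first bound. The second follows from $\|B_i\|\le\gamma/(1+\gamma)$. ∎

For $q=1$ and $\Lambda=T^{a/2}$, part (a) gives the information about $T$ as

$$\frac1{2T^{*2}}\Big\{m(1-a)^2+\frac{a^2}2\sum_iG_iS_i\Big\},$$

which is equation (4.4) of Meng and van Dyk (1998). Part (b) is in essence the observation of Liu *et al.* (1998) that expansion does at least as well as any fixed choice.

Part (c) shows that the whole class fails for small variances. It also fails as $T^*$ approaches a singular matrix with the $G_i$ fixed, since $\max_ix^{\rm T}B_ix\le m\omega\to0$. The proof bounds $S_i$ only by the conditional variance of $b_i$, so the bound is unchanged if $\beta$ is included in the M-step regression.

The threshold $2/3$ has an exact vector form. Suppose that all $G_i$ equal $G$, and let $U$ be the lower Choleski factor of $T^*$. The Choleski scheme has augmented information at most that of the standard scheme if and only if

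$$U^{\rm T}GU\le{\rm diag}(2,1,\ldots,1).$$

To see this, use $U$ as the basis. Then $M$ runs over the lower triangular matrices and $H=M+M^{\rm T}$. The two informations about $T$ are $m\,{\rm tr}(M^{\rm T}U^{\rm T}GUM)$ and $m(2\sum_jM_{jj}^2+\sum_{j>k}M_{jk}^2)$. Comparing them on the first column of $M$ gives the condition, which implies the comparison on every other column. For $q=1$ it reads $D/(1-D)\le2$.

### 4.2. Information and convergence for the recentred scheme

**Theorem 2.** For any data and any $\zeta^{(t)}\in\Theta$, consider augmentation (2.3)–(2.4) with $0<\rho\le1$.

(a) Write $h=\zeta-\zeta^{(t)}$, and evaluate $g$, $W$ and $v$ at $\zeta^{(t)}$. Wherever $\Sigma_\zeta\ge\Omega$,

$$Q(\beta,\zeta)-Q(\beta^{(t)},\zeta^{(t)})=g(h)-\frac1{2\rho}\|X(\beta-\beta^{(t)})+\Sigma_hv\|_W^2.\tag{4.1}$$

Its maximum over $\beta$ is $g(h)-A(h)/\rho$. Thus, for $\rho<1$, algorithm 1 is the ECME iteration for this augmentation, and its augmented information for $\zeta$ is

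$$I_{\rm aug}=2A/\rho=(I_{\rm obs}+F)/\rho.$$

(b) The maximizers in algorithms 1 and 2 exist. For any choice among them, the iterates stay in $\Theta$ and $l$ never decreases. If $\{\zeta\in\Theta:l(\zeta)\ge l(\zeta^{(0)})\}$ is compact, every limit point satisfies condition (2.2).

(c) Let $\zeta^*\in\Theta$, possibly on the boundary, satisfy condition (2.2) and have $I_{\rm obs}>0$. Let $\mu_1\le\ldots\le\mu_d$ be the eigenvalues of $F^{-1}I_{\rm obs}$ at $\zeta^*$. For $\zeta^{(t)}$ near $\zeta^*$, in the norm given by $A_{\zeta^*}$,

$$\|\zeta^{(t+1)}-\zeta^*\|\le r\|\zeta^{(t)}-\zeta^*\|+O(\|\zeta^{(t)}-\zeta^*\|^2),$$

where

$$r=1-\frac{\rho\mu_1}{1+\mu_1}\quad\text{for algorithm 1},\qquad r=\max_j\frac{|1-\mu_j|}{1+\mu_j}\quad\text{for algorithm 2}.$$

If $\zeta^*$ is interior, $r$ is exactly the spectral radius of the linearized iteration.

*Proof of (a).* Write $\Sigma_t=\Sigma_{\zeta^{(t)}}$. At the current point $L=(1-\rho)^{1/2}\Sigma_t^{1/2}$. Given $y$, the vector $c$ therefore has mean $Lv$ and variance $I-LWL=\rho I$, so $\tilde c\mid y\sim N(0,\rho I)$.

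Now let $L$ correspond to a general $\zeta$. From model (2.3), up to a constant,

$$-2Q=v^{\rm T}L^2v+\|y-X\beta-L^2v\|^2_{\Omega^{-1}}+\rho\,{\rm tr}(\Omega^{-1}L^2),\qquad L^2=(1-\rho)\Sigma_t+\Sigma_h.$$

Put $f=X(\beta-\beta^{(t)})+\Sigma_hv$. Since $y-X\beta^{(t)}=\Sigma_tv$, we have $y-X\beta-L^2v=\rho\Sigma_tv-f$. Since $X^{\rm T}v=0$, we have $v^{\rm T}f=v^{\rm T}\Sigma_hv$. The change in $-2Q$ is therefore

$$v^{\rm T}\Sigma_hv-2v^{\rm T}\Sigma_hv+\|f\|_W^2/\rho+{\rm tr}(W\Sigma_h),$$

which proves equation (4.1). Finally, $\min_\beta\|f\|_W^2=\|\Sigma_hv\|_P^2=2A(h)$, and $2A=I_{\rm obs}+F$ by equation (2.1).

*Proof of (b).* We first quantify the ascent. Let

$$\psi(h)={\rm tr}(W\Sigma_h)-\log\det(I+W\Sigma_h)=\sum_j\{\kappa_j-\log(1+\kappa_j)\}\ge0,$$

where the $\kappa_j$ are the eigenvalues of $W\Sigma_h$. We have $y-X\beta=\Sigma_\zeta v-f$, so

$$\|y-X\beta\|^2_{\Sigma_\zeta^{-1}}=v^{\rm T}\Sigma_tv-v^{\rm T}\Sigma_hv+\|f\|^2_{\Sigma_\zeta^{-1}}.$$

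The change in the observed log-likelihood is thus $g(h)+\frac12\psi(h)-\frac12\|f\|^2_{\Sigma_\zeta^{-1}}$. If $\Sigma_\zeta\ge\rho\Sigma_t$, then $\Sigma_\zeta^{-1}\le W/\rho$. Maximizing over $\beta$ gives

$$l(\zeta^{(t)}+h)\ge l(\zeta^{(t)})+g(h)-A(h)/\rho+\tfrac12\psi(h).\tag{4.2}$$

Both algorithms maximize expression (2.5), with $\tau=\rho/2$ or $\tau=1$, over a closed convex set containing $h=0$. Wherever that expression is non-negative,

$${\rm tr}(W\Sigma_{\zeta^{(t)}+h})\le n+\tau y^{\rm T}Py/2 .$$

Together with $\Sigma_{\zeta^{(t)}+h}\ge0$ and identifiability, this bounds $h$. Maximizers therefore exist.

Let $h_t=\zeta^{(t+1)}-\zeta^{(t)}$. In algorithm 1, $g(h_t)-A(h_t)/\rho\ge0$ because $h=0$ is feasible. In algorithm 2, shortening $\hat h$ preserves feasibility, so its optimality gives $g(\hat h)\ge A(\hat h)$. Moreover,

$$\Sigma_{\zeta^{(t+1)}}\ge(1-\rho_t\lambda)\Sigma_t=\rho_t\Sigma_t,\qquad g(h_t)-A(h_t)/\rho_t=\rho_t\{g(\hat h)-A(\hat h)\}\ge0.$$

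In both cases $\zeta^{(t+1)}\in\Theta$, and inequality (4.2) shows that $l$ increases by at least $\psi(h_t)/2$.

On a compact level set $l$ is bounded, so $\psi(h_t)\to0$. All the $\kappa_j$ then tend to 0, and hence $h_t\to0$. Let $\tilde h_t$ be the maximizer computed at iteration $t$. It equals $h_t$ or $h_t/\rho_t$, and $\rho_t\ge\frac12$, so $\tilde h_t\to0$. For every feasible $h'$, optimality gives

$$\tau g(h'-\tilde h_t)\le\tilde h_t^{\rm T}A(h'-\tilde h_t).$$

For $\zeta'\in\mathcal C$, the step $h'=(1-\rho)(\zeta'-\zeta^{(t)})$ is feasible in algorithm 1, and $h'=\zeta'-\zeta^{(t)}$ is feasible in algorithm 2. Passing to the limit along a convergent subsequence gives condition (2.2).

*Proof of (c).* Let $\zeta\in\Theta$ have $A=A_\zeta>0$, and let $\Pi$ be the projection onto $\mathcal C$ in the norm $\|\cdot\|_A$. If $h^\tau$ maximizes expression (2.5) subject only to $\zeta+h\in\mathcal C$, then

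$$\zeta+h^\tau=\Pi(\zeta+\tau A^{-1}g_\zeta).$$

Condition (2.2) says that $\zeta^*=\Pi(\zeta^*+\tau A^{-1}g_{\zeta^*})$. Let $\bar I$ be the average of $I_{\rm obs}$ along the segment from $\zeta^*$ to $\zeta$, so that $g_\zeta-g_{\zeta^*}=-\bar I(\zeta-\zeta^*)$. Projections onto convex sets do not increase distances, so

$$\|\zeta+h^\tau-\zeta^*\|_A\le\|(I-\tau A^{-1}\bar I)(\zeta-\zeta^*)\|_A.\tag{4.3}$$

At $\zeta^*$ we have $A=(I_{\rm obs}+F)/2>0$. The matrix $A^{-1}I_{\rm obs}$ is self-adjoint for the inner product given by $A$, and its eigenvalues are $2\mu_j/(1+\mu_j)$. Both $A_\zeta$ and $\bar I$ differ from their values at $\zeta^*$ by $O(\|\zeta-\zeta^*\|)$. Inequality (4.3) thus gives the asserted bounds for $\zeta+h^\tau$, with $\tau=\rho/2$ and $\tau=1$.

It also gives $h^\tau=O(\|\zeta-\zeta^*\|)$. Near $\zeta^*$, therefore, the second constraint of algorithm 1 is inactive. In algorithm 2, $\lambda=O(\|\zeta-\zeta^*\|)$, so damping changes the step only at second order. At an interior point the projection is inactive as well, and the linearization is $I-\tau A^{-1}I_{\rm obs}$. ∎

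The compactness in part (b) holds whenever $y$ lies outside the joint column space of $X$ and ${\rm diag}(Z_i^{\rm T})$. In that case $y^{\rm T}Py$ is at least a positive multiple of $1/\sigma^2$, which confines $\sigma^2$ to a compact subset of $(0,\infty)$, and the determinant then bounds $T$.

### 4.3. A bound that includes the boundary

It remains to show that the $\mu_j$ are near 1. Suppose that the model holds with parameters $\beta_0$ and $\zeta_0\in\Theta$. Put

$$K_h=\Sigma_{\zeta_0}^{-1/2}\Sigma_h\Sigma_{\zeta_0}^{-1/2},\qquad|h|=\|K_h\|_{\rm F},\qquad\nu=\min_{h\ne0}\frac{\|K_h\|_{\rm F}^2}{\|K_h\|^2}.$$

We call $\nu$ the effective number of groups. Ekvall and Bottai (2025) used the same ratio of norms to control the distribution of the score. Zwiernik *et al.* (2017) proved related concavity results for replicated linear covariance models.

Two bounds show that $\nu$ does not deteriorate for small or singular $T_0$.

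(i) If every pair $(Z_i,R_i)$ in the design occurs at least $m_0$ times, then $\nu\ge m_0$ for all $\zeta_0\in\Theta$, because the block attaining $\|K_h\|$ is repeated.

(ii) For any design with $\sigma_0^2>0$, let $\gamma_0$ be the value of $\gamma$ at $\zeta_0$, and let $\nu_0$ be the value of $\nu$ at $T=0$. Then $\nu\ge\nu_0/(1+\gamma_0)^2$, because $\Sigma_{\zeta_0}$ lies between $\sigma_0^2{\rm diag}(R_i)$ and $1+\gamma_0$ times that matrix.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $k=d+p+\log(1/\delta)$, and suppose that

$$C(k/\nu)^{1/2}\le\varepsilon\le1/(2C).$$

With probability at least $1-\delta$, all the following statements hold.

(a) On $\mathcal B=\{\zeta\in\mathcal C:|\zeta-\zeta_0|\le\varepsilon\nu^{1/2}\}$, $l$ has a unique maximizer $\zeta^*$. It satisfies condition (2.2), $|\zeta^*-\zeta_0|\le Ck^{1/2}$ and $|\mu_j-1|\le C\varepsilon$ for all $j$.

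(b) From every $\zeta^{(0)}\in\mathcal C$ with $|\zeta^{(0)}-\zeta_0|\le\varepsilon\nu^{1/2}/2$, algorithm 2 satisfies, for all $t$,

$$|\zeta^{(t+1)}-\zeta^*|\le C\varepsilon\,|\zeta^{(t)}-\zeta^*|.$$

(c) If $C\varepsilon<\min(\rho/2,1-\rho)$, algorithm 1 satisfies the same inequality from the same starting values, with factor $1-\rho/2+C\varepsilon$.

*Proof.* All constants implied by $O(\cdot)$ are absolute, and $C$ is taken sufficiently large. Premultiply the model by $\Sigma_{\zeta_0}^{-1/2}$, which leaves $g$, $A$ and $F$ unchanged. Then $\Sigma_h=K_h$ and $\|K_h\|\le|h|\nu^{-1/2}$. Also $Py=Pz$, where $z=y-X\beta_0\sim N(0,I)$. A subscript 0 denotes evaluation at $\zeta_0$; thus $P_0$ is an orthogonal projection of rank $n-p$.

*Step 1: concentration at $\zeta_0$.* For $|h|=1$ put $M=P_0K_hP_0$. Then

$$2g_0(h)=z^{\rm T}Mz-{\rm tr}K_h,\qquad2A_0(h)=z^{\rm T}M^2z.$$

Since $I-P_0$ has rank $p$,

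$$|{\rm tr}M-{\rm tr}K_h|\le p\nu^{-1/2},\qquad0\le1-{\rm tr}M^2\le2p/\nu.$$

Furthermore $\|M\|_{\rm F}\le1$, $\|M\|\le\nu^{-1/2}$, $\|M^2\|_{\rm F}\le\nu^{-1/2}$ and $\|M^2\|\le\nu^{-1}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a symmetric matrix $B$ and $u>0$,

$$|z^{\rm T}Bz-{\rm tr}B|=O(u^{1/2}\|B\|_{\rm F}+u\|B\|)$$

with probability at least $1-2e^{-u}$. The unit sphere of $|\cdot|$ has a $\frac14$-net with at most $9^d$ points. The supremum of the absolute value of a linear or quadratic form on the sphere is at most twice its maximum on the net (Vershynin, 2018, chapter 4).

Apply the inequality to $M$ and $M^2$ at every point of the net, with $u=d\log9+\log(4/\delta)=O(k)$. Since $k\le\nu$, we obtain with probability at least $1-\delta$, simultaneously for all $h$,

$$|g_0(h)|=O(k^{1/2})|h|,\qquad2A_0(h)=\{1+O(\varepsilon)\}|h|^2.\tag{4.4}$$

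The rest of the proof is deterministic on this event.

*Step 2: extension to $\mathcal B$.* Let $\zeta=\zeta_0+\Delta\in\mathcal B$. Then $\|\Sigma_\zeta-I\|\le\varepsilon$, so $\zeta\in\Theta$ and $2F_\zeta(h)=\{1+O(\varepsilon)\}|h|^2$.

Write $P=N(N^{\rm T}\Sigma_\zeta N)^{-1}N^{\rm T}$, where $N$ has orthonormal columns and $NN^{\rm T}=P_0$. This shows that

$$(1+\varepsilon)^{-1}P_0\le P\le(1-\varepsilon)^{-1}P_0,\qquad P-P_0=-PP_0K_\Delta P_0.$$

By equation (4.4), $\|v-v_0\|\le2\{2A_0(\Delta)\}^{1/2}=O(|\Delta|)$. Consequently

$$\|P_0K_h(v-v_0)\|=O(\nu^{-1/2}|h|\,|\Delta|)=O(\varepsilon)|h|.$$

Now $\|P_0K_hv_0\|^2=2A_0(h)$ and $2A_\zeta(h)=\{1+O(\varepsilon)\}\|P_0K_hv\|^2$. Using equation (2.1), we conclude that, uniformly on $\mathcal B$,

$$A(h),\ F(h)\ \text{and}\ I_{\rm obs}(h)\ \text{are each}\ \tfrac12\{1+O(\varepsilon)\}|h|^2.\tag{4.5}$$

*Step 3: the maximizer.* By result (4.5), $l$ is strictly concave on the compact convex set $\mathcal B$, so it has a unique maximizer $\zeta^*=\zeta_0+\Delta^*$. Taylor's theorem gives

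$$0\le l(\zeta^*)-l(\zeta_0)\le g_0(\Delta^*)-|\Delta^*|^2/8.$$

Hence $|\Delta^*|=O(k^{1/2})$, which is at most $\varepsilon\nu^{1/2}/4$. The constraint on the radius is inactive, so condition (2.2) holds. The bound on the $\mu_j$ follows from result (4.5), and part (a) is proved.

*Step 4: contraction.* Let $\mathcal B'=\{\zeta\in\mathcal C:|\zeta-\zeta^*|\le3\varepsilon\nu^{1/2}/4\}$. This set lies in $\mathcal B$ and contains every permitted starting value. For $\zeta\in\mathcal B'$, result (4.5) shows that the eigenvalues of $A^{-1}\bar I$ are $1+O(\varepsilon)$. For $0<\tau\le1$, inequality (4.3) then gives

$$|\zeta+h^\tau-\zeta^*|\le\{1-\tau+O(\varepsilon)\}|\zeta-\zeta^*|.$$

In particular $|h^\tau|\le3|\zeta-\zeta^*|$, so the eigenvalues of $W\Sigma_{h^\tau}$ are $O(\varepsilon)$.

Under the assumption of part (c), $h^{\rho/2}$ therefore satisfies the second constraint of algorithm 1, and so it is the step taken. In algorithm 2 we have $1-\rho_t\le\lambda=O(\varepsilon)$, so the new point is within

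$$|\zeta+h^1-\zeta^*|+\lambda|h^1|=O(\varepsilon)|\zeta-\zeta^*|$$

of $\zeta^*$. Both factors are below 1. The iterates thus stay in $\mathcal B'$, and induction completes the proof. ∎

With the smallest permitted $\varepsilon$, algorithm 2 contracts by a factor $O\{(k/\nu)^{1/2}\}$.

The contrast with rescaling is sharpest when $T_0=0$ and some $n_i>q$. On $\mathcal B$, each block of $\Sigma_\zeta$ then lies between $(1\mp\varepsilon)\sigma_0^2R_i$. Testing on a non-zero vector in the null space of a $Z_i$ gives $\sigma^{2*}\ge(1-\varepsilon)\sigma_0^2$. Hence $Z_i^{\rm T}T^*Z_i\le2\varepsilon\sigma_0^2R_i$ for all $i$, and $\gamma\le4\varepsilon$. So, on the event of Theorem 3, whenever $T^*>0$ every rescaling and PX-EM have rate at least $1-18\varepsilon$, whereas algorithm 2 has rate at most $C\varepsilon$.

## 5. A concluding remark

Our results concern numbers of iterations; we report no timings, and the constant in Theorem 3 has not been optimized. The likelihood can have several local maxima, so from an arbitrary start we prove only ascent and, on compact level sets, the first-order condition at limit points. Finally, the rescalings of Meng and van Dyk carry over directly to the Gibbs sampler, whereas our working parameters depend on the current iterate. Whether splitting and recentring can give a sampler with a comparable guarantee is an open question.
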